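\documentclass[aps,pra,onecolumn,10pt,tightenlines,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{circ}}}

\begin{document}

\title{Efficient estimation and cancellation of weak non-Markovian noise\\ without trusted operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a quantum processor can learn and cancel its own non-Markovian noise when none of its operations is trusted.
The processor has a fixed wiring with $N$ spacetime locations, and a finite gate set that includes Pauli gates and allows any qubit to be measured once every constant number of steps.
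Its noise may be coherent, gate-dependent, time-dependent, and correlated in space and time.
We assume that runs are independent and reproducible, and that the noise cumulants decay on a bounded-degree graph and lie below a threshold independent of $N$.
We first show that $\tilde O\bigl((N/\delta)^{2+\alpha}\bigr)$ runs of uniformly random circuits yield a model that gives the outcome distribution of \emph{every} adaptive circuit to within $\delta$ in the 1-norm.
Here $\alpha$ tends to zero as the decay rate grows, and the exponent $2$ cannot be lowered.
The model is a tensor network that need not be positive.
It is found in polynomial time if the graph is known, and in quasipolynomial time otherwise.
Next we show that the model lets the processor estimate noiseless expectation values with bias at most $\delta$ and sampling overhead $e^{O(\epsilon N)}$, where $\epsilon$ is the noise strength.
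Finally, for a known graph, it gives the Pauli eigenvalues of every twirled stabilizer circuit to relative precision in polynomial time, even when they are exponentially small.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of a noise model is to predict circuits that have not been run.
Flammia and Wallman~\cite{FW} showed that a model of correlated noise on $n$ qubits can be learned from polynomially many measurements, despite errors in state preparation and measurement (SPAM).
Their theorems concern the Pauli projection of noise that is gate-independent, time-stationary, and Markovian.
These assumptions make random Pauli gates an exact probe, which converts the unknown noise into a single Pauli channel applied repeatedly.

Hardware violates all three assumptions.
Errors depend on the gates applied to neighboring qubits, vary during a circuit, and are carried forward in time by defects and control electronics~\cite{White}.
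Fault tolerance survives such effects if they are weak~\cite{TB,AGP,AKP}.
It is natural to ask whether efficient characterization survives them too.

The difficulty is that the probes now belong to the unknown process.
A measurement inserted to examine a gate has errors of its own, changes the errors of the gate, and disturbs an environment that later gates will meet.
The probes cannot be calibrated beforehand, since their errors depend on their context.
Moreover, a large circuit with a constant error rate contains many faults, so an expansion to any fixed order is inadequate.

We answer the question positively for weak noise with decaying correlations, on processors that can measure in the middle of a circuit.

\subsection{Summary of Results}

A \emph{location} is a slot for a preparation, gate, or measurement, so $n$ qubits at depth $t$ give $N=\Theta(nt)$ locations.
The wiring and the clock are fixed.
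Each location offers a bounded number of settings, each of which can be followed by any Pauli gate.
At least once every constant number of steps, each qubit may be measured between two single-qubit Clifford gates.
All of these operations are noisy, and different runs are independent and governed by the same noise process.

We call the noise \emph{clustering} if its spacetime cumulants, which describe irreducibly correlated groups of faults, are weak and decay exponentially with their extent in a bounded-degree graph.
Definition~\ref{def:clustering} is the precise condition.
It bounds the noise per location by a constant independent of $N$.
In Section~\ref{sec:models} we verify it for sufficiently weak coherent crosstalk, local quantum environments with finite memory time, power-law correlated faults, and Pauli Markov fields in spacetime.
The statements below are informal.

\begin{result}[Informal statement of Theorems~\ref{thm:learn} and~\ref{thm:sparse}]
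For clustering noise, $\tilde O\bigl((N/\delta)^{2+\alpha}\bigr)$ runs with independent uniformly random settings suffice, with high probability, to find a model that gives the outcome distribution of every adaptive circuit to within $\delta$ in the 1-norm.
The constant $\alpha$ tends to zero as the decay rate grows at fixed degree.
The classical time is polynomial if the graph is known, and quasipolynomial if it is not.
\end{result}

The training circuits are completely randomized, and only their correlations on $O(\log(N/\delta))$ locations are used.
Nevertheless, the guarantee includes deep circuits designed to accumulate coherent errors, as well as fault-tolerant computations with feedback.
Theorem~\ref{thm:lower} shows that any protocol needs $\Omega(N^2/\delta^2)$ runs in the worst case.

The model is a tensor network of polynomial size, and its entries can be negative.
Evaluating it on an arbitrary circuit includes simulating a quantum computer, and we do not claim to do this efficiently.
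The next two results use the model without contracting it.

\begin{result}[Informal statement of Theorem~\ref{thm:cancel}]
Under the same assumptions, the learned model lets the noisy processor estimate the noiseless expectation of any bounded function of any adaptive circuit with bias at most $\delta$.
The sampling overhead is $e^{O(\epsilon N)}$ at noise strength $\epsilon$, and each sample takes expected polynomial classical time.
\end{result}

An exponential sampling overhead is a known feature of error mitigation, even for known Markovian noise~\cite{Takagi,Tsubouchi}.
Here it multiplies neither the bias nor the cost of learning.
One calibration of polynomial cost serves every circuit, however large $\epsilon N$ is.

\begin{result}[Informal statement of Theorem~\ref{thm:eigen}]
Under the same assumptions, with a known graph, every Pauli eigenvalue of every twirled stabilizer circuit can be computed from the model to within a factor $e^{\pm\delta}$ in classical polynomial time.
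\end{result}

These eigenvalues can be exponentially small in $N$, and so too small to measure directly.

\subsection{Proof techniques}

The true noise cumulants are not identifiable, and we do not try to recover them.
We instead construct \emph{canonical} cumulants, which are explicit functions of observed probabilities and reproduce every circuit exactly.
Two linear relations hold in a noiseless processor: an operation can be replaced by a signed combination of probes, and a wire can be cut and reconnected classically.
We expand the noisy processor in the violations of these relations.
Every term of the expansion is a correlation function of the random circuits.
A cluster expansion shows that the logarithm of the series decays, so only sets of logarithmic size have to be estimated.

A small error in a signed tensor network could be amplified exponentially.
To exclude this, we regard the noise as a linear operator on formal combinations of circuits and invert it one location at a time.
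The learned and exact operators then differ by a signed mixture of circuit modifications of small total weight.
Each modification is a physical experiment, so its effect is bounded.
The same inverse gives the cancellation procedure.

Several ingredients come from elsewhere.
Expansion about a reference configuration is the idea behind the Hammersley--Clifford estimator~\cite{Abbeel,FW}; our reference is a choice of controls rather than a pattern of errors.
Wire cutting is from Ref.~\cite{Peng}, and the expansion over wires resembles a loop series~\cite{Chertkov}.
Parametrizing a gate set by observable probabilities appears in Ref.~\cite{DiMatteo}, and cluster expansions were used for Hamiltonian learning in Ref.~\cite{HKT}.
Our inversion is a noncommutative form of Dobrushin's induction~\cite{Dobrushin}, and its randomized version is close in spirit to the sampler of Ref.~\cite{BLMT}.

\subsection{Comparison with Prior Work}

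The results of Ref.~\cite{FW} have been extended to Clifford circuits~\cite{ACES}, unknown factor graphs~\cite{Rouze}, and self-consistent Pauli models of whole gate sets~\cite{CZJF}.
These works assume Markovian noise and ideal or gate-independent twirling gates.
The recent classification of SPAM-robust parameters of general channels assumes noiseless single-qubit Clifford gates~\cite{XLC}.
Gate set tomography~\cite{GST} trusts no operation, but it is Markovian and has a cost exponential in the number of qubits.
Its scalable variant relies on a linear approximation~\cite{Miller}.
Without structural assumptions, predicting all circuits takes exponentially many experiments~\cite{HFP}.

Non-Markovian noise is described by process tensors~\cite{Pollock}.
The closest work in scope is that of White et al.~\cite{White}, who fit a tensor network for the process and its controls together, and validate the method numerically and experimentally.
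Rigorous polynomial bounds are known for coefficients of Gaussian memory kernels~\cite{Montana}, and, with ideal probes, for Choi states of one-dimensional channels with decaying conditional mutual information~\cite{LiuWild}.
To our knowledge, Result~1 is the first polynomial-time guarantee for a many-qubit non-Markovian process with untrusted controls.

Probabilistic error cancellation was introduced in Ref.~\cite{Temme} and made self-consistent for Markovian gates in Ref.~\cite{Endo}.
Non-Markovian mitigation has been developed using channel representations~\cite{LXC}, fluctuator models~\cite{Fluct}, and perturbative bath correlations~\cite{Li}.
Result~2 holds to all orders and accounts for the noise of the operations inserted to perform the cancellation.

Our results do not subsume those of Ref.~\cite{FW}.
That work needs no mid-circuit measurements and achieves errors proportional to the noise rate, while the error in Result~1 is additive.
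Our constants are also far from practical.

\section{Mathematical Preliminaries}

For a vector, tensor, or matrix, $\|\cdot\|$ denotes the sum of the absolute values of its entries.
This norm is multiplicative under tensor products and does not increase under contraction of indices.

\subsection{Circuits and devices}

Let $X$ be a set of $N\ge2$ locations, each assigned to a time step.
A \emph{wire} carries one qubit from its tail location to a later head location, and its two ends are called \emph{legs}.
Each location has at most $\nu$ legs, where $\nu\ge1$.
Preparations have no input legs, and final measurements have no output legs.

An \emph{operation} at $x$ is a pair consisting of a setting and one of its outcomes.
Let $A_x$ be the set of operations and $n_x$ the number of settings.
For $T\subseteq X$ we write $A_T=\prod_{x\in T}A_x$, and we call elements of $A_X$ \emph{transcripts}.
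A \emph{circuit} is a rule that selects each setting as a function of the operations at earlier times.
We identify it with the set $\mc C\subseteq A_X$ of transcripts that obey the rule.

A \emph{device} is a function $Z:A_X\to[0,1]$ whose restriction to any circuit $\mc C$ is a probability distribution.
A run of $\mc C$ returns an independent sample from this distribution.
We extend functions of transcripts linearly to $\R^{A_X}=\bigotimes_x\R^{A_x}$ and measure errors by
\begin{equation}
\cn{Y}=\max_{\mc C}\sum_{a\in\mc C}|Y(a)|.
\end{equation}

Ideally, each setting is a known quantum instrument.
If the operation $a$ ideally implements the map $\mc J_a$ on $k$ input qubits, let $\iota(a)$ be its Pauli transfer tensor, with entries $2^{-k}\tr[Q\mc J_a(P)]$.
It lies in the space $V_x=\bigotimes_{\text{legs}}\R^4$.
We write $e_g$ for the basis tensor with Pauli labels $g$, where $0$ labels the identity.
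Thus $e_0$ discards the inputs and prepares maximally mixed outputs.
A subscript $T$ on a space or a local map denotes the tensor product over $x\in T$.
If $W:V_X\to\R$ contracts the two legs of every wire, then the noiseless device is $Z_0=W\circ\iota_X$.

A uniformly random setting whose outcome is ignored is represented by the vector
\begin{equation}
b_x=\frac1{n_x}\sum_{a\in A_x}a\ \in\R^{A_x}.
\end{equation}
If $a$ is the transcript of a run with independent uniform settings, then for every $u\in\R^{A_T}$,
\begin{equation}\label{eq:observable}
Z(u\otimes b_{X\setminus T})=\mathbb E\Bigl[u(a_T)\prod_{x\in T}n_x\Bigr].
\end{equation}
In particular $Z(b_X)=1$.

\subsection{Noise cumulants}

Let $\Gamma$ be a finite connected graph of maximum degree at most $\Delta\ge2$, which contains the locations as vertices and the wires as edges.
It may have further edges and further \emph{hidden} vertices.
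We treat a hidden vertex as a location with no legs and one operation, so that $V_x=\R$ and $\iota=1$.
Hidden vertices are not counted in $N$.

The \emph{extent} $\ell(T)$ of a vertex set is the least number of vertices in a connected subgraph containing it.
It is monotone, at least $|T|$, and subadditive on intersecting sets.
A connected set of size $j$ is covered by a walk of length $2(j-1)$ from any of its vertices.
Therefore
\begin{equation}\label{eq:count}
\#\{T\ni x:\ell(T)\le L\}\le\Delta^{3L},
\end{equation}
and these sets can be listed in time $\Delta^{O(L)}$.

Let $\mc A_T$ be the space of linear maps $\R^{A_T}\to V_T$.
An element of $\mc A_T$ describes a joint fault on $T$, which may involve several times and depend on all the operations in $T$.
We multiply elements of $\mc A=\bigoplus_T\mc A_T$ by taking the tensor product of components on disjoint sets, and zero for components on intersecting sets.
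This makes $\mc A$ a commutative Banach algebra with $\mc A_\emptyset=\R$.

If $K\in\mc A$ has $K_\emptyset=0$, then $\exp K$ is the sum of $\bigotimes_{T\in\mc G}K_T$ over all families $\mc G$ of disjoint nonempty sets.
The model with \emph{cumulants} $K$ is
\begin{equation}\label{eq:model}
Z_K=W\circ\sum_T(\exp K)_T\otimes\iota_{T^c}=\sum_{\mc G}Z^{\mc G},
\qquad
Z^{\mc G}=W\circ\Bigl(\bigotimes_{T\in\mc G}K_T\otimes\iota_{(\cup\mc G)^c}\Bigr).
\end{equation}
This is a fault path expansion~\cite{AGP} in which each fault path has been resolved into its correlated parts.
We measure cumulants by
\begin{equation}
\|K\|_{\kappa,\mu}=\max_x\sum_{T\ni x}\kappa^{|T|}e^{\mu\ell(T)}\|K_T\|.
\end{equation}

\subsection{Model assumptions}

\begin{definition}[Randomizing, complete]
A location is \emph{randomizing} if $\iota(b_x)=e_0$, and \emph{complete} if $\iota$ maps $\R^{A_x}$ onto $V_x$.
\end{definition}

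Both conditions concern only the ideal operations.
A location is randomizing if its settings are pairs of an instrument and an arbitrary Pauli gate on the outputs.
It is complete if each of its qubits can be measured between two arbitrary single-qubit Clifford gates.
Indeed, the resulting maps $\rho\mapsto\langle\phi|\rho|\phi\rangle\,|\psi\rangle\langle\psi|$, with $\phi$ and $\psi$ product stabilizer states, span all superoperators.
At the start and end of a circuit, the six stabilizer states and the three Pauli bases suffice.
Other gates, including non-Clifford gates, may be added freely.

Except in Section~\ref{sec:sparse}, where measurements are less frequent, we assume that all locations are randomizing and complete.
We can then fix linear maps $\sigma:V_x\to\R^{A_x}$ with
\begin{equation}\label{eq:sigma}
\iota\sigma=1,\qquad \sigma e_0=b_x,
\end{equation}
and we set $\Pi=1-\sigma\iota$, so that $\iota\Pi=0$.
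Let $\beta$ bound $|A_x|$, $4^\nu$, $\|\iota\|$, $\|\sigma\|$ and $\|\Pi\|$ at every location.
The letter $c$ denotes constants that depend only on $\beta$ and may change from line to line.

\begin{definition}[Clustering noise]\label{def:clustering}
Let $0\le\epsilon\le1$ and $\mu>0$.
A device $Z$ is \emph{$(\epsilon,\mu)$-clustering} on $\Gamma$ if it is a constant multiple of $Z_K$ for some $K$ with $\|K\|_{\kappa_0,\mu}\le\epsilon$.
Here $\kappa_0$ is a constant depending only on $\beta$, which is fixed in the proof of Proposition~\ref{prop:decay}.
\end{definition}

The noise threshold is contained in $\kappa_0$.
The constant multiple allows for a partition function.

\subsection{Cluster bounds}

Let $T^+$ consist of $T$ and all locations joined to it by a wire.
Two sets are \emph{linked} if $T_1^+\cap T_2^+\ne\emptyset$.
Put $D=(\nu+1)^2$.
Every set linked to $T$ meets $(T^+)^+$, which has at most $D|T|$ vertices.
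Also,
\begin{equation}\label{eq:plus}
|T^+|\le(\nu+1)|T|,\qquad \ell(T^+)\le(\nu+1)\ell(T).
\end{equation}

\begin{lemma}\label{lem:tree}
Let $(T_j)$ be a finite indexed family of nonempty sets with weights $w_j\ge0$.
Suppose that $\sum_{j:T_j\ni x}w_je^{|T_j|}\le\theta\le1/D$ for every $x$.
Then the sum of $\prod_jw_j$ over subfamilies that are connected under linking and cover a given vertex is at most $\theta$.
\end{lemma}

\begin{proof}
Let $t_h(j)$ be the total weight of trees with root $j$ and depth at most $h$, in which the children of each node are distinct members linked to it.
We claim that $t_h(j)\le w_je^{|T_j|}$.
This holds for $h=0$, and by induction
\[
t_{h+1}(j)\le w_j\prod_{i\text{ linked to }j}\bigl(1+t_h(i)\bigr)\le w_je^{D|T_j|\theta}\le w_je^{|T_j|}.
\]
Each subfamily in the statement has a spanning tree rooted at a member containing the given vertex.
Summing over that root proves the bound.
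\end{proof}

A \emph{polymer} $\mc U$ is a nonempty family of disjoint nonempty sets that is connected under linking.
We write $U$ for its union.
Two polymers are \emph{compatible} if their unions are not linked.
The families $\mc G$ in Eq.~\eqref{eq:model} correspond bijectively to sets of pairwise compatible polymers.

We use the following form of the Koteck\'y--Preiss theorem~\cite{KP}; see Ref.~\cite[Chapter~5, Theorem~5.4]{FV}.
For commuting variables $z(\mc U)$ there is a formal identity
\begin{equation}\label{eq:cluster}
\sum_{\text{compatible sets}}\ \prod_{\mc U}z(\mc U)
=\exp\sum_{k\ge1}\ \sum_{\mc U_1,\dots,\mc U_k}\varphi(\mc U_1,\dots,\mc U_k)\prod_{i=1}^kz(\mc U_i).
\end{equation}
The coefficients $\varphi$ are real and symmetric.
They vanish unless the tuple is a \emph{cluster}, meaning that its incompatibility graph is connected.
Suppose that $w\ge0$ and that, for each $\mc U$, the sum of $w(\mc U')e^{|U'|}$ over $\mc U'$ incompatible with $\mc U$ is at most $|U|$.
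Then, for every $\mc U_1$,
\begin{equation}\label{eq:KP}
\sum_{k\ge1}k\sum_{\mc U_2,\dots,\mc U_k}|\varphi(\mc U_1,\dots,\mc U_k)|\prod_{i=2}^kw(\mc U_i)\le e^{|U_1|}.
\end{equation}

\begin{lemma}\label{lem:cluster}
Suppose that $w(T)\ge0$ and $\sum_{T\ni x}w(T)e^{2|T|}\le\theta\le1/D$ for every $x$, and let $w(\mc U)=\prod_{T\in\mc U}w(T)$.
Then the sum of $|\varphi|\prod_iw(\mc U_i)$ over clusters covering a given vertex is at most $\theta$.
Moreover, Eq.~\eqref{eq:cluster} holds in any commutative Banach algebra when $\|z(\mc U)\|\le w(\mc U)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tree} with weights $w(T)e^{|T|}$ gives $\sum_{\mc U:U\ni x}w(\mc U)e^{|U|}\le\theta$.
Summing over $x\in(U^+)^+$ verifies the hypothesis of Eq.~\eqref{eq:KP}.
A cluster covers $x$ only if one of its $k$ polymers does, so Eq.~\eqref{eq:KP} gives the first claim.
The series therefore converges absolutely, and the formal identity remains valid after substitution.
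\end{proof}

\section{The canonical noise model}\label{sec:canonical}

We now define cumulants that depend only on the observable function $Z$.

A \emph{pattern} $\pi=(S,B)$ consists of a set $S\subseteq X$ and a set $B$ of wires with no end in $S$.
Its \emph{support} is $S$ together with the heads of the wires in $B$.
Choose operations $a_S$, Pauli labels $g$ for the legs of $S$, and two labels $i_w,j_w$ for each $w\in B$.
Define $v\in V_{X\setminus S}$ as the tensor product of the following factors:
\begin{itemize}
\item for a wire with exactly one end in $S$, the basis vector on its other leg with the label that $g$ assigns to the leg in $S$;
\item for $w\in B$, the tensor $e_{i_w}\otimes e_{j_w}-\delta_{i_wj_w}e_0\otimes e_0$ on its tail and head legs;
\item for any other wire with no end in $S$, the tensor $e_0\otimes e_0$.
\end{itemize}
Now set
\begin{equation}\label{eq:G}
G_\pi(a_S)[g,i,j]=Z\bigl(\Pi_Sa_S\otimes\sigma_{X\setminus S}\,v\bigr)
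\end{equation}
if $g$ is $0$ on both legs of every wire inside $S$, and set this entry to zero otherwise.
For each head $y$ of a wire in $B$, attach one copy of $\iota(a_y)$.
Contract each index $j_w$ with the corresponding input leg, and let $i_w$ take the place of that leg.
The result is an element $F_\pi\in\mc A_T$, where $T$ is the support of $\pi$.

\begin{definition}[Canonical cumulants]
Let $F=\sum_\pi F_\pi$.
The \emph{canonical cumulants} of $Z$ are $K^\star=\log F$.
\end{definition}

Since $F_\emptyset=Z(b_X)=1$, the element $F-1$ is nilpotent and the logarithm is a finite series.
No hidden vertex appears in $K^\star$.

\begin{proposition}\label{prop:exact}
Every device satisfies $Z=Z_{K^\star}$.
\end{proposition}

\begin{proof}
Writing $a_x=\Pi a_x+\sigma\iota(a_x)$ at each location gives
\[
Z(a)=\sum_{S\subseteq X}Z\bigl(\Pi_Sa_S\otimes\sigma_{X\setminus S}\,\iota_{X\setminus S}(a_{X\setminus S})\bigr).
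\]
Expand $\iota_{X\setminus S}(a_{X\setminus S})$ in basis tensors.
On each wire with no end in $S$, write
\[
e_i\otimes e_j=\delta_{ij}e_0\otimes e_0+\bigl(e_i\otimes e_j-\delta_{ij}e_0\otimes e_0\bigr),
\]
and let $B$ be the set of wires on which the second term is chosen.
The contribution of $\pi=(S,B)$ is the quantity in Eq.~\eqref{eq:G}, summed against the entries of the ideal tensors outside $S$, with a factor $\delta_{ij}$ on each wire on which the first term is chosen.

This equals $W(F_\pi\otimes\iota)$ evaluated at $a$.
The factors $\delta_{ij}$ are the ordinary contractions, the legs leaving $S$ are contracted with their neighbors, and each wire inside $S$ contributes only its label $0$.
Summing over $\pi$ gives Eq.~\eqref{eq:model} with $\exp K^\star=F$.
\end{proof}

For the rest of the paper, let
\begin{equation}
\kappa=\max\{16\beta,\,2e^2D\},\qquad \mu'=\mu/(\nu+1).
\end{equation}

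\begin{proposition}\label{prop:decay}
If $Z$ is $(\epsilon,\mu)$-clustering, then $\|K^\star\|_{\kappa,\mu'}\le\epsilon$.
\end{proposition}

\begin{proof}
The construction of $F$ is linear in $Z$.
Write $F[Y]$ for its result on a linear functional $Y$.
Then $F$ is proportional to $\sum_{\mc G}F[Z^{\mc G}]$.
We first show that if $\mc G$ has polymers $\mc U_1,\dots,\mc U_k$, then
\begin{equation}\label{eq:factor}
F[Z^{\mc G}]=\prod_{i=1}^kz(\mc U_i),\qquad\text{where } z(\mc U)=F[Z^{\mc U}].
\end{equation}

Consider Eq.~\eqref{eq:G} with $Z^{\mc G}$ in place of $Z$.
A location not covered by $\mc G$ is acted on by $\iota$.
If it lies in $S$, the entry vanishes because $\iota\Pi=0$.
Otherwise $\iota\sigma=1$, so its legs carry the factors of $v$ unchanged.
As $v$ is a product over wires, the network falls apart at every uncovered location.

A wire with two uncovered ends contributes $1$ if it is outside $B$, and $\delta_{i_wj_w}-\delta_{i_wj_w}=0$ if it is in $B$.
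Every other wire touches exactly one of the sets $U_i$, since the sets $U_i^+$ are disjoint.
Hence a pattern contributes only if it is a union of patterns $\pi_i=(S_i,B_i)$ such that $S_i\subseteq U_i$ and every wire of $B_i$ touches $U_i$.
Conversely, any such patterns combine into a pattern.
The entry of $G_\pi$ is the product of the entries of the $G_{\pi_i}$ computed from $Z^{\mc U_i}$.
The support of $\pi_i$ lies in $U_i^+$, so these supports are disjoint.
This proves Eq.~\eqref{eq:factor}, including $F[Z_0]=1$ when $k=0$.

At most $2^{(\nu+1)|U|}$ patterns contribute to $z(\mc U)$.
For each one, $G_\pi$ has at most $c^{|U|}$ entries, each of modulus at most $(2^\nu\beta)^{|U|}\prod_{T\in\mc U}\|K_T\|$.
Attaching the heads multiplies the norm by at most $\beta^{\nu|U|}$.
So there is a constant $c_1$ such that
\[
\|z(\mc U)\|\le\prod_{T\in\mc U}c_1^{|T|}\|K_T\|.
\]

Now fix $\kappa_0=e^2Dc_1\kappa^{\nu+1}$ and put
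\[
w(T)=c_1^{|T|}\kappa^{|T^+|}e^{\mu'\ell(T^+)}\|K_T\|.
\]
By Eq.~\eqref{eq:plus}, Lemma~\ref{lem:cluster} applies with $\theta=\epsilon/D$.
Thus $F$ is proportional to the exponential of the cluster series.
Since $F_\emptyset=1$, the element $K^\star$ is that series with its scalar component removed.

The term of a cluster has components only on subsets of $Y=\bigcup T^+$, where $T$ ranges over all sets in its polymers.
The sets $T^+$ have a connected intersection graph, so $\ell(Y)\le\sum\ell(T^+)$, and of course $|Y|\le\sum|T^+|$.
The contribution of the cluster to the weighted norm is therefore at most $|\varphi|\prod_iw(\mc U_i)$.
It contributes at $x$ only if it covers a vertex of $\{x\}^+$.
Lemma~\ref{lem:cluster} now gives $\|K^\star\|_{\kappa,\mu'}\le(\nu+1)\epsilon/D\le\epsilon$.
\end{proof}

\section{Estimation from random circuits}

Suppose that $\pi$ has support $T$.
Outside $T^+$, the vector $v$ equals $e_0$ on every leg.
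By Eq.~\eqref{eq:sigma}, the argument of $Z$ in Eq.~\eqref{eq:G} has the form $u\otimes b_{X\setminus T^+}$, with $\|u\|\le c^{|T|}$.
By Eq.~\eqref{eq:observable}, each entry of $F_T$ is then the mean of a known function of $a_{T^+}$, bounded by $c^{|T|}$, in a uniformly random run.
This leads to the following procedure, in which $\mc T$ is a collection of subsets of $X$ closed under taking subsets.

\medskip\noindent
$\mathbf{Cumulants}(\mc T,m)$: Estimator for the canonical cumulants.
\begin{enumerate}
\item Run the device $m$ times with independent uniform settings, and record the transcripts.
\item Set $\tilde F_\emptyset=1$. For each nonempty $T\in\mc T$, form $\tilde F_T$ by replacing the means above with empirical averages.
\item Return $\tilde K_T=(\log\tilde F)_T$ for each nonempty $T\in\mc T$.
\end{enumerate}

Step 3 involves only components on subsets of $T$, and takes time $c^{|T|}$ for each $T$.

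\begin{proposition}\label{prop:estimate}
Let $Z$ be $(\epsilon,\mu)$-clustering, let $0<\eta,\zeta\le\frac12$, and put $\alpha=c\mu^{-1}\log\Delta$.
From $m=O\bigl(\eta^{-2-\alpha}\log(N/\zeta)\bigr)$ random runs one can compute cumulants $\hat K$ on $X$ such that, with probability at least $1-\zeta$,
\begin{equation}\label{eq:good}
\|\hat K-K^\star\|_{\kappa,0}\le\eta,\qquad\|\hat K\|_{\kappa,\mu'}\le2,
\end{equation}
and $\hat K$ has $O(N\eta^{-1-\alpha})$ nonzero entries.
For fixed $\beta$, $\Delta$ and $\mu$, the time is $\mathrm{poly}(N,m)$ if $\Gamma$ is known.
If only $\Delta$ and $\mu$ are known, it is $N^{O(\log(1/\eta))}\,\mathrm{poly}(m)$.
\end{proposition}

\begin{proof}
Set
\[
L=\frac{\log(2/\eta)}{\mu'},\qquad \xi=\frac{\eta}{6\kappa^L\Delta^{3L}}.
\]
Take $\mc T=\{T\subseteq X:\ell(T)\le L\}$ if $\Gamma$ is known, and $\mc T=\{T\subseteq X:|T|\le L\}$ otherwise.
By Proposition~\ref{prop:decay}, the sets of extent greater than $L$ contribute at most $e^{-\mu'L}=\eta/2$ to $\|K^\star\|_{\kappa,0}$.

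Suppose that all estimated entries of $F$ have error at most $\tau$.
Fix $T\in\mc T$ and discard all components not contained in $T$, which is an algebra homomorphism.
After this restriction $\|K^\star\|\le|T|$, so $\|F^{-1}\|\le e^{|T|}$.
Hence $Y=F^{-1}(\tilde F-F)$ has norm at most $c^L\tau$.
By commutativity, $\log\tilde F-\log F=\log(1+Y)$, which has norm at most $2\|Y\|$ if $\|Y\|\le\frac12$.
So a choice $\tau=\xi c^{-L}$ ensures that
\begin{equation}\label{eq:xi}
\|\tilde K_T-K^\star_T\|\le\xi\qquad\text{for all }T\in\mc T.
\end{equation}
There are at most $(cN)^L$ entries, each an average of variables bounded by $c^L$.
By Hoeffding's inequality and a union bound, $m=O\bigl(c^L\xi^{-2}\log(N/\zeta)\bigr)$ runs suffice.
This is the stated number, because $(c\Delta)^{O(L)}=\eta^{-O(\mu^{-1}\log\Delta)}$.

If $\Gamma$ is known, let $\hat K=\tilde K$ on $\mc T$ and zero elsewhere.
By Eqs.~\eqref{eq:count} and~\eqref{eq:xi}, the sets in $\mc T$ contribute at most $\eta/6$ to $\|\hat K-K^\star\|_{\kappa,0}$.
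This gives the first bound, and also $\|\hat K\|_{\kappa,\mu'}\le1+e^{\mu'L}\eta/6\le2$.
There are at most $N\Delta^{3L}$ sets to process.

If $\Gamma$ is unknown, retain $\tilde K_T$ only when $\|\tilde K_T\|>2\xi$.
A retained set has $\|K^\star_T\|>\xi$, and a discarded set in $\mc T$ has $\|K^\star_T\|\le3\xi$.
So the error on any set is at most $\|K^\star_T\|$, which gives the second bound.
On sets of extent at most $L$ the error is also at most $3\xi$, so these contribute at most $\eta/2$, which gives the first bound.
Since $\|K^\star\|\le N$, at most $N/\xi$ of the at most $(N+1)^L$ sets are retained.
Each has at most $c^L$ entries.
\end{proof}

\section{Reconstructing every circuit}

It remains to pass from accurate cumulants to accurate distributions.
An \emph{elementary map} on $\R^{A_X}$ is either zero or has the form
\[
E=\pm|a'_R)(a_R|\otimes1_{X\setminus R},
\]
where $R\subseteq X$ and $|a'_R)(a_R|$ is the matrix unit sending $a_R$ to $a'_R$.
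Products of elementary maps are elementary.

\begin{lemma}\label{lem:run}
Let $Z$ be a device, $\mc C$ a circuit, $f:\mc C\to[-1,1]$, and $E$ an elementary map.
Then $\sum_{a\in\mc C}f(a)Z(Ea)$ is the mean of a $[-1,1]$-valued variable obtained from one run of $Z$.
In particular, $\cn{Z\circ E}\le1$.
\end{lemma}

\begin{proof}
The case $E=0$ is trivial.
Otherwise, use the settings of $a'_R$ on $R$.
Elsewhere follow the rule of $\mc C$, supplying it with $a_R$ in place of the actual operations on $R$.
Let $q$ be the resulting transcript.
If $q_R=a'_R$ and $(a_R,q_{X\setminus R})\in\mc C$, output $f(a_R,q_{X\setminus R})$ times the sign of $E$.
Otherwise output zero.
For each $a\in\mc C$ that equals $a_R$ on $R$, the transcript $(a'_R,a_{X\setminus R})$ obeys the modified rule and occurs with probability $Z(a'_R,a_{X\setminus R})$.
This gives the stated mean.
\end{proof}

We say that an operator has \emph{cost} $\lambda$ if it equals $\lambda\,\mathbb E[E]$ for some random elementary map $E$.
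It then also has every larger cost, since $E$ may be zero.
Costs add under sums and multiply under products.
A matrix $\mc M$ acting on a subset of locations has cost $\|\mc M\|$, as one sees by sampling an entry in proportion to its modulus.
By Lemma~\ref{lem:run}, composing a device with an operator of cost $\lambda$ gives a functional with $\cn{\cdot}\le\lambda$.

For cumulants $K$ on $X$ and a set $\Lambda\subseteq X$, define operators on $\R^{A_X}$ by
\begin{equation}
\mc M_T=\sigma_TK_T,\qquad
\mc L_\Lambda=\sum_{T\subseteq\Lambda}\sigma_T(\exp K)_T,\qquad
\mc L=\mc L_X,
\end{equation}
with the identity understood on the remaining locations.
Since $\iota\sigma=1$, we have $Z_K=Z_0\circ\mc L$.

\begin{lemma}[Inversion]\label{lem:invert}
Suppose that $\|K\|_{2\beta,0}\le\theta\le\frac14$.
Then every $\mc L_\Lambda$ is invertible, and for $x\in\Lambda$ both ratios
\[
\mc L_{\Lambda\setminus x}\mc L_\Lambda^{-1}\qquad\text{and}\qquad\mc L_\Lambda^{-1}\mc L_{\Lambda\setminus x}
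\]
have cost $(1-\theta)^{-1}$.
The corresponding random elementary maps can be sampled in expected time polynomial in $N$ and the number of nonzero entries of $K$.
\end{lemma}

\begin{proof}
The hypothesis gives $\sum_{T\ni x}2^{|T|}\|\mc M_T\|\le\theta$.
We use induction on $|\Lambda|$, starting from $\mc L_\emptyset=1$.
Separating the set that covers $x$ gives
\[
\mc L_\Lambda=\mc L_{\Lambda\setminus x}+\sum_{x\in T\subseteq\Lambda}\mc M_T\mc L_{\Lambda\setminus T}=(1+\mc V)\mc L_{\Lambda\setminus x},
\qquad
\mc V=\sum_{x\in T\subseteq\Lambda}\mc M_T\mc L_{\Lambda\setminus T}\mc L_{\Lambda\setminus x}^{-1}.
\]
The operator $\mc L_{\Lambda\setminus T}\mc L_{\Lambda\setminus x}^{-1}$ is a telescoping product of $|T|-1$ ratios for smaller sets.
By induction, $\mc V$ has cost $\sum_T\|\mc M_T\|(1-\theta)^{1-|T|}\le\theta$.
Elementary maps have operator norm at most one, so $1+\mc V$ is invertible and
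\[
\mc L_{\Lambda\setminus x}\mc L_\Lambda^{-1}=\sum_{k\ge0}(-\mc V)^k
\]
has cost $(1-\theta)^{-1}$.
Since $\mc M_T$ commutes with $\mc L_{\Lambda\setminus T}$, the same argument with all products reversed treats the other ratio.

To sample, draw $k$ with probability $(1-\theta)\theta^k$.
For each of the $k$ factors, draw $T$ with probability $\theta^{-1}\|\mc M_T\|(1-\theta)^{1-|T|}$, and return zero with the remaining probability.
Then sample an entry of $\mc M_T$ and make $|T|-1$ independent recursive calls.
Return the ordered product with the sign $(-1)^k$.
The expected number of calls made directly by one call is at most
\[
\sum_{T\ni x}(|T|-1)(1-\theta)^{-|T|}\|\mc M_T\|\le\sum_{T\ni x}2^{|T|}\|\mc M_T\|\le\tfrac14.
\]
The expected total number of calls is therefore bounded by a constant.
\end{proof}

\begin{proposition}\label{prop:compare}
Let $K$ and $K'$ be cumulants on $X$ with operators $\mc L$ and $\mc L'$.
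If $\|K\|_{2\beta,0}\le\frac14$ and $\|K'-K\|_{2\beta,0}\le\eta$, then both $\mc L^{-1}\mc L'-1$ and $\mc L'\mc L^{-1}-1$ have cost $e^{N\eta}-1$.
\end{proposition}

\begin{proof}
Let $\mc H_R=\sigma_R\bigl(\exp(K'-K)\bigr)_R$, so that $\mc H_\emptyset=1$.
The identity $\exp K'=\exp(K'-K)\exp K$ gives
\[
\mc L'=\sum_{R\subseteq X}\mc H_R\,\mc L_{X\setminus R}=\sum_{R\subseteq X}\mc L_{X\setminus R}\,\mc H_R.
\]
By Lemma~\ref{lem:invert} and telescoping, both $\mc L_{X\setminus R}\mc L^{-1}$ and $\mc L^{-1}\mc L_{X\setminus R}$ have cost $2^{|R|}$.
Each operator in the statement therefore has cost
\[
\sum_{R\ne\emptyset}2^{|R|}\|\mc H_R\|\le\exp\Bigl(\sum_T(2\beta)^{|T|}\|K'_T-K_T\|\Bigr)-1\le e^{N\eta}-1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:learn}
Suppose that all locations are randomizing and complete, and that $Z$ is $(\epsilon,\mu)$-clustering on a graph $\Gamma$ of degree at most $\Delta$.
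Let $0<\delta\le1$ and $0<\zeta\le\frac12$.
From
\[
O\bigl((N/\delta)^{2+\alpha}\log(N/\zeta)\bigr),\qquad\alpha=c\mu^{-1}\log\Delta,
\]
runs with independent uniform settings, one can compute $\hat K$ such that, with probability at least $1-\zeta$,
\[
\cn{Z_{\hat K}-Z}\le\delta.
\]
For fixed $\beta$, $\Delta$ and $\mu$, the time is polynomial in $N/\delta$ and $\log(1/\zeta)$ if $\Gamma$ is known.
If only $\Delta$ and $\mu$ are known, it is larger by a factor $N^{O(\log(N/\delta))}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:estimate} with $\eta=\delta/(2N)$, and suppose that Eq.~\eqref{eq:good} holds.
Since $\kappa\ge16\beta$, we have $\|\cdot\|_{2\beta,0}\le\frac18\|\cdot\|_{\kappa,0}$.
So Proposition~\ref{prop:compare} applies to $K^\star$ and $\hat K$ in either order.
Let $\mc L_\star$ and $\hat{\mc L}$ be their operators.
By Proposition~\ref{prop:exact}, $Z=Z_0\circ\mc L_\star$, and hence
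\[
Z_{\hat K}-Z=Z\circ\bigl(\mc L_\star^{-1}\hat{\mc L}-1\bigr).
\]
The operator in parentheses has cost $e^{\delta/2}-1\le\delta$.
As $Z$ is a device, Lemma~\ref{lem:run} gives the result.
\end{proof}

\section{Cancelling the noise}

In this section and the next, $\hat K$ is the estimate of Theorem~\ref{thm:learn}.
We condition on the event~\eqref{eq:good} with $\eta=\delta/(2N)$, which has probability at least $1-\zeta$.
Let $\theta=\|\hat K\|_{2\beta,0}$ and $\lambda=(1-\theta)^{-N}$.
The inverse $\hat{\mc L}^{-1}=\hat{\mc L}_\emptyset\hat{\mc L}_X^{-1}$ is a product of $N$ ratios from Lemma~\ref{lem:invert}, so it has cost $\lambda$.

\medskip\noindent
$\mathbf{Cancel}(\hat K,\mc C,f)$: Estimator for a noiseless expectation value.
\begin{enumerate}
\item Sample an elementary map for each of the $N$ ratios, and let $E$ be their ordered product.
\item Run the device once as in Lemma~\ref{lem:run}, with $\mc C$, $f$ and $E$.
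\item Return $\lambda$ times the output.
\end{enumerate}

\begin{theorem}\label{thm:cancel}
Under the assumptions of Theorem~\ref{thm:learn} and on the event~\eqref{eq:good}, the following holds for every circuit $\mc C$ and every $f:\mc C\to[-1,1]$.
The output $y$ of $\mathbf{Cancel}(\hat K,\mc C,f)$ satisfies
\[
\Bigl|\mathbb E[y]-\sum_{a\in\mc C}f(a)Z_0(a)\Bigr|\le\delta,\qquad |y|\le e^{(\epsilon N+1)/6}.
\]
Thus $O(e^{\epsilon N/3}\delta^{-2})$ runs estimate the noiseless expectation to within $2\delta$ with probability at least $\frac23$.
Apart from evaluating $f$ and the rule of $\mc C$, each run takes expected classical time $\mathrm{poly}(N/\delta)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:run}, $\mathbb E[y]=\sum_{a\in\mc C}f(a)Z(\hat{\mc L}^{-1}a)$.
Moreover,
\[
Z\circ\hat{\mc L}^{-1}-Z_0=Z_0\circ\bigl(\mc L_\star\hat{\mc L}^{-1}-1\bigr).
\]
By Proposition~\ref{prop:compare}, the operator in parentheses has cost $\delta$.
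Since $Z_0$ is a device, Lemma~\ref{lem:run} bounds the bias by $\delta$.
Next, $\theta\le(\epsilon+\eta)/8\le\frac14$, so $\lambda\le e^{4\theta N/3}\le e^{(\epsilon N+1)/6}$.
The number of runs follows from Hoeffding's inequality, and the time from Lemma~\ref{lem:invert} and the size bound in Proposition~\ref{prop:estimate}.
\end{proof}

\section{Pauli eigenvalues to relative precision}

Assign a Pauli label to each wire, and let $h(x)$ denote the resulting labels on the legs of $x$.
A \emph{Pauli probe} is a product $u=\bigotimes_xu_x$, where $u_x\in[-1,1]^{A_x}$ and $\iota(u_x)=e_{h(x)}$.
We call $Z(u)$ its \emph{eigenvalue}.
The noiseless value is $Z_0(u)=1$.

These are the signals measured in Pauli benchmarking~\cite{Helsen,Erhard,FW,ACES}.
To see this, follow a Pauli operator through a circuit of Clifford gates and Pauli measurements.
Append a uniformly random Pauli gate at each location, and weight the run by the commutation sign of that gate with the outgoing label, and by the signs of the relevant outcomes.
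The resulting signed average at each location is a vector $u_x$ as above, up to a known sign.
For the sequences of Ref.~\cite{FW}, under their assumptions, $Z(u)$ is a SPAM coefficient times a power of a Pauli channel eigenvalue.
For a syndrome extraction circuit, it is the expected parity of a product of detectors.

\begin{theorem}\label{thm:eigen}
Under the assumptions of Theorem~\ref{thm:learn}, with $\Gamma$ known and on the event~\eqref{eq:good}, every Pauli probe has $Z(u)>0$.
From $\hat K$ and $u$ one can compute $\log Z(u)$ to additive error $\delta$ in time $\mathrm{poly}(N/\delta)$.
\end{theorem}

\begin{proof}
For any cumulants $K$, each uncovered location in $Z^{\mc G}(u)$ carries a product of basis vectors.
So $Z^{\mc G}(u)$ is the product, over the polymers of $\mc G$, of the scalars $z(\mc U)=Z^{\mc U}(u)$, and $|z(\mc U)|\le\prod_{T\in\mc U}\|K_T\|$.

Let $\Psi(t)$ be the cluster series for $K^\star+t(\hat K-K^\star)$, where $t$ is complex and $|t|\le1/\eta$.
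Since $\kappa\ge2e^2D$, Lemma~\ref{lem:cluster} applies with $\theta=1/D$ to the weights $\|K^\star_T\|+\eta^{-1}\|\hat K_T-K^\star_T\|$.
Thus $\Psi$ is analytic in the disc and $|\Psi|\le N/D\le N/4$.
The Schwarz lemma gives
\[
|\Psi(1)-\Psi(0)|\le N\eta/2=\delta/4.
\]
Also $\Psi(0)$ is real and $e^{\Psi(0)}=Z(u)$, which proves positivity.

To compute $\Psi(1)$, let $\psi(Y)$ be the sum of its terms over clusters whose union is exactly $Y$.
By Eq.~\eqref{eq:plus}, such a cluster has $\ell(Y)\le(\nu+1)\sum\ell(T)$.
Lemma~\ref{lem:cluster} with weights $e^{\mu'\ell(T)}\|\hat K_T\|$ therefore gives
\[
\sum_{Y\ni x}e^{\mu'\ell(Y)/(\nu+1)}|\psi(Y)|\le\tfrac14 .
\]
Omitting the sets of extent greater than $L'=(\nu+1)\log(N/\delta)/\mu'$ changes $\Psi(1)$ by at most $\delta/4$.

Let $\hat K|_Y$ retain only the components of $\hat K$ on subsets of $Y$.
Then $\sum_{Y'\subseteq Y}\psi(Y')=\log Z_{\hat K|_Y}(u)$, and the right side is a contraction that takes $c^{|Y|}$ arithmetic operations.
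M\"obius inversion gives $\psi(Y)$ at a cost of the same form.
By Eq.~\eqref{eq:count}, the total is $N(c\Delta)^{O(L')}$, which is polynomial in $N/\delta$.
\end{proof}

\section{Infrequent measurements}\label{sec:sparse}

Measurements are usually slower than gates, so it is restrictive to offer one at every location.
Suppose now that each qubit passes through one location per step, and that the steps are divided into \emph{cycles} of length at most $r$.
The preparations begin the first cycle, and the final measurements form a cycle of their own.

\begin{theorem}\label{thm:sparse}
Suppose that all locations are randomizing, that those in the first step of each cycle are complete, and that every other location has an idle setting whose ideal action is the identity.
Then Theorems~\ref{thm:learn}, \ref{thm:cancel} and~\ref{thm:eigen} hold, with $\kappa_0$ and $c$ depending also on $r$.
Here $\beta$ bounds $\|\sigma\|$ and $\|\Pi\|$ only at the first-step locations.
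\end{theorem}

\begin{proof}
At each location outside a first step, add one \emph{formal} operation for each basis tensor $e_g$, with ideal value $e_g$.
Leave $b_x$ unchanged.
Every location is now complete and randomizing, with a larger constant $\beta$.

For a transcript $a$ in the enlarged alphabets, let $I(a)$ consist of the locations with formal operations and all their ancestors along wires within the same cycle.
Let $I_0(a)$ be the first-step locations in $I(a)$.
On each qubit and in each cycle, $I(a)$ is an initial segment.
Composing the ideal operations of $I(a)$ within each cycle therefore gives a tensor $\tau(a)\in V_{I_0(a)}$.
Define
\[
\mc Pa=\sigma_{I_0(a)}\tau(a)\otimes\mathrm{idle}_{I(a)\setminus I_0(a)}\otimes a_{X\setminus I(a)}.
\]
This is a combination of actual transcripts.
The functional $Z'=Z\circ\mc P$ agrees with $Z$ on actual transcripts, and $Z_0\circ\mc P$ is the ideal network for the enlarged alphabets.

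We claim that $Z'$ has clustering cumulants.
Fix a family $\mc G$, and in $Z^{\mc G}(\mc Pa)$ draw $\tau(a)$ as the network of ideal tensors from which it is composed.
Consider $x\in I_0(a)$ and the segments of its qubit lines within $I(a)$.
If none meets $\cup\mc G$, then $\iota\sigma=1$ and the idle locations are identities, so these lines are as in the ideal network of $a$.
Otherwise, the maps $K_T\sigma$ and the faults at idle locations act linearly on the input legs of $x$ and on the output legs where these segments end.
Those legs belong to locations within wire distance $2r$ of a set $T\in\mc G$ that meets the segments.
Covered locations outside $I(a)$ have their tensors replaced as before.

Membership in $I(a)$ is determined by the operations within distance $r$.
Hence all changes due to $T$ lie in its neighborhood $T^\sharp$ of radius $3r$, and depend only on the operations there.
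Group the members of $\mc G$ into components according to the overlaps of the sets $T^\sharp$.
Each component replaces the ideal tensors on $\bigcup T^\sharp$ by an element of $\mc A$ of norm at most $\prod c^{|T|}\|K_T\|$, independently of the other components.
Summing over components with a given union defines $K'$ with $Z'\propto Z_{K'}$.
We have $|T^\sharp|\le c|T|$ and $\ell(T^\sharp)\le c\,\ell(T)$, and $x\in T^\sharp$ only if $T$ meets $\{x\}^\sharp$.
By Lemma~\ref{lem:tree}, applied to the sets $T^\sharp$, a sufficiently large $\kappa_0$ for $Z$ makes $Z'$ satisfy Definition~\ref{def:clustering} with parameters $(\epsilon,\mu/c)$.

Section~\ref{sec:canonical} uses only linearity and $Z'(b_X)=1$, so it applies to $Z'$.
The fact that $Z$ and $Z_0$ are devices was otherwise used only in Eq.~\eqref{eq:observable} and Lemma~\ref{lem:run}.
If formal operations occur only in a set $R$, then $\mc P$ reads and changes only locations within distance $r$ of $R$, with total weight at most $c^{|R|}$.
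Hence $Z'(u\otimes b_{X\setminus R})$ is still the mean of a function of at most $c|R|$ operations in a random run, bounded by $c^{|R|}\|u\|$.
Also, for an elementary map $E$ on $R$, the restriction of $\mc PE$ to actual transcripts is a combination of actual elementary maps of total weight at most $c^{|R|}$.

We therefore allow elementary maps on $R$ to carry any coefficient of modulus at most $c^{-|R|}$, in place of a sign.
This class is closed under products, and Lemma~\ref{lem:run} holds for it with $Z'$ or $Z_0\circ\mc P$ and any actual circuit.
A matrix on $T$ now has cost $c^{|T|}$ times its norm, which amounts to replacing $\beta$ by $c\beta$.
The remaining proofs are unchanged.
\end{proof}

\section{Physical noise models}\label{sec:models}

We now verify Definition~\ref{def:clustering} for several kinds of noise.

Let the environment consist of finite-dimensional \emph{nodes}, initially in a product state $\bigotimes_e\rho_e$.
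Divide time into \emph{epochs}.
Each node evolves by its own channels, whose product over one epoch is $\Phi_e$.
Write $\mc R_e$ for the channel that resets the node to $\rho_e$.
Introduce a hidden vertex for each node at each epoch boundary.
We consider three kinds of \emph{events}, each with a nonempty footprint $T_j$ and a weight $w_j$.

\begin{enumerate}
\item A channel $\mc I+\mc E_j$ acts at a fixed moment on some qubits, nodes, and outcomes not yet reported, and may depend on settings already chosen.
Its footprint contains the locations whose output wires or outcomes it touches, and those whose settings it reads.
For each node it touches, the footprint also contains both boundaries of the current epoch.
Its weight is the largest diamond norm of $\mc E_j$ over the settings.
\item Independently with probability $p_j$, specified channels act on several wires, possibly at different times.
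The footprint consists of the tails of these wires, and the weight is $2p_j$.
\item A node retains memory through an epoch.
The footprint consists of the two boundaries, and the weight is $\|\Phi_e-\mc R_e\|_\diamond$.
\end{enumerate}

\begin{proposition}\label{prop:models}
Let $\kappa_1=eD\beta^2\kappa_0$.
If every vertex $x$ satisfies
\[
\sum_{j:T_j\ni x}w_j\,\kappa_1^{|T_j|}e^{\mu\ell(T_j)}\le\epsilon\le1,
\]
then this device is $(\epsilon,\mu)$-clustering.
\end{proposition}

\begin{proof}
Expand each event of the first two kinds as the identity plus a difference.
In each term, write $\Phi_e=\mc R_e+(\Phi_e-\mc R_e)$ for every node and epoch untouched by the chosen differences.
The terms are now indexed by sets of events.
The only restriction is that a memory event cannot accompany another event on the same node and epoch, and such events have overlapping footprints.

Split the chosen events into components by overlap.
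Consecutive epochs share a hidden vertex, so on each node the epochs used by different components are separated by a reset.
The environment therefore factorizes, and the term is a tensor product over components, with ideal tensors elsewhere.
Let $K_T$ be the sum of the tensors of all components whose footprints have union $T$.

With all its legs left open, a component is a superoperator of diamond norm at most $\prod_jw_j$.
This bounds each of its at most $\beta^{2|T|}$ entries.
Lemma~\ref{lem:tree}, with weights $w_j(\beta^2\kappa_0)^{|T_j|}e^{\mu\ell(T_j)}$, gives $\|K\|_{\kappa_0,\mu}\le\epsilon/D$.
\end{proof}

\emph{Crosstalk and finite memory.}
On a lattice, suppose that each qubit and node takes part in $O(1)$ finite-range events per step, each of weight at most $w$.
Suppose also that $s$ steps of free evolution bring a node within $O(e^{-s/\tau})$ of $\mc R_e$ in diamond norm.
Use epochs of $s$ steps, and add edges to the lattice so that each footprint is a clique.
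Then $\Delta=O(s)$, and the sum in Proposition~\ref{prop:models} is at most $e^{O(1+\mu)}(sw+e^{-s/\tau})$.
Given any $\alpha>0$, take $\mu=c\alpha^{-1}\log\Delta$, then $s$ large, and then $w$ small.
Thus every finite memory time and every $\alpha>0$ have a positive coupling threshold, independent of $N$ and of the dimensions of the nodes.

\emph{Power laws.}
On a spacetime lattice of fixed dimension, add a hidden vertex for each dyadic cube.
Join it to its children and to the adjacent cubes of the same size.
The degree remains bounded, and two points at distance $d$ have extent $O(\log(2+d))$.
Pair events are therefore clustering, with $\mu$ proportional to $s$, whenever $\max_x\sum_yw_{xy}(2+d_{xy})^s$ is sufficiently small for some $s>0$.

\emph{Markov fields.}
Suppose that the Pauli errors $z$ on the outputs of the locations form a Gibbs field $p$ on a bounded-degree factor graph, which may couple different times.
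Assume that $p(z)/p(0)\le w^{|z|}$, where $|z|$ counts the faulty locations.
Include the factor graph in $\Gamma$, with its factors as hidden vertices.
The ratio $p(z)/p(0)$ is a product over components of faulty locations joined through factors.
Give each component the connected footprint $T$ formed by its locations and their adjacent factors.
Components can coexist precisely when their footprints are disjoint.
Hence $Z=p(0)Z_K$ with $\|K_T\|\le(\beta^2w)^{|T\cap X|}$ and $|T\cap X|\ge|T|/(\Delta+1)$.
By Eq.~\eqref{eq:count}, the device is clustering once $w$ is below a constant depending on $\kappa_0$, $\beta$, $\Delta$ and $\mu$.

\section{Lower bounds}

Consider one qubit passing through $N$ locations, with a gate set that contains the preparation of $|+\rangle$, the Pauli gates, and a final Pauli measurement.

\begin{theorem}\label{thm:lower}
Fix $0<\epsilon\le1$ and $\mu>0$.
Let $0<\delta\le1/20$, and let $N/\delta$ be sufficiently large.
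Suppose that a protocol learns every $(\epsilon,\mu)$-clustering device on this architecture to error $\delta$ in $\cn{\cdot}$, with probability at least $\frac23$.
Then it needs at least $(N-1)^2/(100\delta)^2$ runs, even if it chooses its circuits adaptively.
\end{theorem}

\begin{proof}
Let $n=N-1$ and $\theta=20\delta/n$.
For $s\in\{\pm1\}^n$, let $Z_s$ be the device that rotates the qubit about the $z$ axis by the angle $s_w\theta$ on wire $w$.
Its cumulants are supported on single locations and have norm at most $\beta^2\theta$.
So it is $(\epsilon,\mu)$-clustering when $N/\delta$ is large.

Suppose that $s$ and $s'$ differ in $d$ places.
Prepare $|+\rangle$, insert bit flips so that all the rotations of $Z_s$ add, and measure along the $y$ axis.
Up to a common sign, the two devices give the means $\sin(n\theta)$ and $\sin((n-2d)\theta)$.
Since $n\theta\le1$ and $\cos1>\frac12$, we get $\cn{Z_s-Z_{s'}}\ge d\theta$.
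A successful estimate therefore determines $s$ to Hamming distance $2\delta/\theta=n/10$.
Including failures, the expected Hamming error is at most $2n/5$.

Now let $s$ and $s'$ differ in one place.
Purifications of a run of any circuit differ by one rotation through $2\theta$, so their overlap is at least $\cos\theta$ in modulus.
The same bound holds for the Bhattacharyya coefficient of the transcripts.
Conditioning on one run at a time gives a coefficient of at least $\cos^m\theta$ for $m$ adaptive runs.
The total variation distance is then at most $(1-\cos^{2m}\theta)^{1/2}\le\theta\sqrt m$.
For uniform $s$, each sign is thus misidentified with probability at least $(1-\theta\sqrt m)/2$.
Comparison with $2n/5$ gives $\theta\sqrt m\ge1/5$, as required.
\end{proof}

Weakness alone would not suffice for efficient learning.
Consider a qubit that is noiseless, except that its final outcome is flipped with probability $p$ when its $N-2$ gates form one secret Pauli string.
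This noise is local stochastic with rate $p$.
However, a run tests only one string, and reveals nothing else unless it finds the secret.
Predicting every circuit to error less than $p$ therefore takes $2^{\Omega(N)}$ runs.

\section{Conclusion}

A processor with mid-circuit measurements can be characterized efficiently without assuming that its noise is Pauli, gate-independent, stationary, or Markovian.
It is enough that the noise be reproducible, weak, and clustering.
The local statistics of random circuits then determine all circuits, and they also tell the processor how to cancel its noise using its own faulty operations.

Several questions remain.
Our model need not be completely positive, and we do not know whether a physical model with the same predictions can always be found efficiently.
We also do not know whether the polynomial time bound survives when the graph is unknown, or when mid-circuit measurements are unavailable.
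Quasistatic noise, whose correlations are not summable in time, falls outside our assumptions at large depth.
For stationary noise, it would be valuable to combine the canonical expansion with long sequences, so as to obtain errors proportional to the noise rate as in Ref.~\cite{FW}.
Finally, the canonical cumulants are defined for every device, so their decay at small extents can be tested on hardware far outside the range of our constants.

\end{document}
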